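# Approximating bivariate M♮-concave functions by assignment valuations: a threshold at three quarters

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-unit assignment valuations are the valuations that can be expressed by positive bids in a product-mix auction. We ask how much profit a price-taking bidder loses by using such bids when its valuation is an arbitrary nondecreasing M♮-concave function of two goods and at most $\Phi$ units. We show that positive bids in quarter units secure $3/4$ of the optimal profit at all non-negative prices simultaneously, and that $3/4$ is best possible. For each fixed fraction strictly between $3/4$ and $1$, we show that $\Theta(\log\Phi)$ negative bids are necessary and sufficient in the worst case, when fractional quantities are allowed.

**Keywords** Assignment valuation · Product-mix auction · Discrete concave function · Approximation

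**Mathematics Subject Classification** Primary 90C27 · Secondary 91B26

## 1 Introduction

A bidder in an auction of two goods is described by a valuation on the set
$$T_\Phi=\{x\in\mathbb Z_+^2\mid x_1+x_2\le\Phi\},$$
where $\Phi$ is a positive integer. Let $\mathcal F_\Phi$ be the family of nondecreasing M♮-concave (equivalently, strong-substitutes) functions $f:T_\Phi\to\mathbb R$ with $f(0,0)=0$. The optimal *profit* of $f$ at a price vector $p$ is
$$\pi_f(p)=\max\{f(x)-p^\top x\mid x\in T_\Phi\}.$$

In the product-mix auction [10], a bidder submits a finite list $B$ of *bids* $(b,\omega)$, each consisting of a vector $b\in\mathbb R^2$ and a nonzero real weight $\omega$. The list reports the profit function
$$\pi_B(p)=\sum_{(b,\omega)\in B}\omega\max(0,\ b_1-p_1,\ b_2-p_2).$$
A bid is *positive* or *negative* according to the sign of its weight, and a list is *positive* if all its bids are. A list is *valid* if $\pi_B$ is convex [1]. A valid list demands the bundles in $D_B(p)=-\partial\pi_B(p)$, where $\partial$ denotes the subdifferential.

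Every function in $\mathcal F_\Phi$ is represented exactly by a valid list [2, 10]. Positive lists with integer weights summing to $\Phi$ represent the smaller class of *multi-unit assignment valuations* on $T_\Phi$. This class matters because the implemented versions of the auction, as described in [1], accept only positive bids. Otsuka and Shioura [13] proved that a bivariate M♮-concave function belongs to it precisely when none of its maximizer sets is a hexagon of negative type. They also gave an $O(\Phi^2)$-time membership test.

We consider a bidder whose valuation fails this test. The bidder still has to submit a list, and has to do so before the prices are known. We value a fractional bundle by the nondecreasing concave extension
$$\bar f(x)=\inf\{\pi_f(q)+q^\top x\mid q\in\mathbb R^2_+\}\qquad(x\in\mathbb R^2_+).$$
For $0<\gamma\le1$, we say that a valid list $B$ *secures* $\gamma$ for $f$ if
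$$\bar f(x)-p^\top x\ \ge\ \gamma\,\pi_f(p)\qquad(p\in\mathbb R^2_+,\ x\in D_B(p)).\tag{1.1}$$
Our problem is the following.

> What fraction of the optimal profit can always be secured by positive bids, and how many negative bids are needed to secure more?

The fraction $1/2$ is easy to obtain. For each good separately, one bids for half a unit at each of its stand-alone marginal values. Our first theorem gives the optimal fraction.

**Theorem 1.1** *For every $f\in\mathcal F_\Phi$ there are assignment valuations $g_0,g_1,g_2\le f$ on $T_\Phi$ such that*
$$\tfrac12\pi_{g_0}(p)+\tfrac14\pi_{g_1}(p)+\tfrac14\pi_{g_2}(p)\ \ge\ \tfrac34\pi_f(p)\qquad(p\in\mathbb R^2_+),$$
*and there is a positive list with weights in $\frac14\mathbb Z$ that secures $3/4$ for $f$. If $\Phi\ge2$ and $\gamma>3/4$, then there is an $f\in\mathcal F_\Phi$ for which no positive list secures $\gamma$, even with arbitrary real weights.*

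A bidder restricted to whole units can draw one of $g_0,g_1,g_2$ at random, and so obtain $3/4$ in expectation at each fixed price vector. We also determine the optimal fraction for weights in $\frac1m\mathbb Z$, for every $m$. The construction reads $f$ only along the two axes and next to the diagonal, and takes $O(\Phi)$ time. At the cost of a factor $1+\varepsilon$, the time and the number of bids drop to $O(\varepsilon^{-1}\log\Phi)$.

For the second part of the problem, let $\nu(\Phi,\gamma)$ be the least integer $\nu$ such that every $f\in\mathcal F_\Phi$ has a valid list that secures $\gamma$ and contains at most $\nu$ negative bids. Real weights and any number of positive bids are allowed.

**Theorem 1.2** *Let $\Phi\ge2$.*

(i) *If $\gamma\le3/4$, then $\nu(\Phi,\gamma)=0$.*

(ii) *If $3/4<\gamma<1$, then $\lfloor\log_2\Phi\rfloor\le\nu(\Phi,\gamma)\le C_\gamma\log_2\Phi$, where $C_\gamma$ depends only on $\gamma$.*

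(iii) *$\nu(\Phi,1)=\Phi(\Phi-1)/2$.*

Thus fewer than $\lfloor\log_2\Phi\rfloor$ negative bids give the same worst-case guarantee as none. The upper bound in (ii) holds even for the total number of bids. Our constant is $C_\gamma=2^{O(1/(1-\gamma))}$, and we do not determine its optimal growth as $\gamma\to1$.

We close with the related work. The nearest is that of Bérczi and Mendoza-Cadena [3], who study the computational complexity of finding an assignment valuation closest to a given bivariate function. We ask instead for a guarantee that holds for all $f\in\mathcal F_\Phi$. Baldwin, Goldberg, Klemperer and Lock [1, Example 2] exhibit a valuation on $T_2$ that needs a negative bid for its exact representation. Our lower bounds use a quantitative, multi-scale version of that obstruction. Goldberg, Lock and Marmolejo-Cossío [8] learn the exact list from queries. Multiplicative approximation of one class of set functions by another is studied in [4, 5], where values rather than profits are compared. A multiplicative bound on values does not by itself give (1.1), since profit can be arbitrarily small compared with value. To our knowledge, the best constant in (1.1) has not been considered before.

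## 2 Preliminaries

We write $\chi_1=(1,0)$, $\chi_2=(0,1)$, $\mathbf 1=(1,1)$, $|x|=x_1+x_2$ and $t^+=\max(t,0)$. Inequalities between vectors are componentwise.

### 2.1 M♮-concave functions and marginal values

For $x\in\mathbb Z^2_+$ with $|x|<\Phi$, put $\Delta_jf(x)=f(x+\chi_j)-f(x)$. The local characterization of M♮-concavity [13, Proposition 2.2] says that $f:T_\Phi\to\mathbb R$ is M♮-concave if and only if
$$\Delta_jf(x)\ \ge\ \Delta_jf(x+\chi_{3-j})\ \ge\ \Delta_jf(x+\chi_j)\qquad(j=1,2,\ |x|\le\Phi-2).\tag{2.1}$$
We use it in the following form.

**Proposition 2.1** *A function $f:T_\Phi\to\mathbb R$ is M♮-concave if and only if, for $j=1,2$,*
$$x_j\le y_j\ \text{ and }\ |x|\le|y|<\Phi\quad\Longrightarrow\quad\Delta_jf(x)\ge\Delta_jf(y).$$

*Proof* The condition contains (2.1). Conversely, $y$ is reached from $x$ by $|y|-|x|$ steps $\chi_{3-j}$ followed by $y_j-x_j$ steps $\chi_j-\chi_{3-j}$. By (2.1), no step increases $\Delta_jf$. □

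Let $f\in\mathcal F_\Phi$. Its concave closure agrees with $f$ and is affine on each unit triangle of $T_\Phi$ (see [12] and [13, Sect. 2]). The slopes are marginal values and hence are non-negative. Therefore $\bar f=f$ on $T_\Phi$.

For $p\in\mathbb R^2$, a *smallest maximizer* is a maximizer $x\in T_\Phi$ of $f(x)-p^\top x$ with $|x|$ minimum. We denote this minimum by $d_f(p)$. We call $y\in T_\Phi$ *saturated* at $p$ if $|y|=\Phi$, or if $|y|<\Phi$ and $\Delta_jf(y)\le p_j$ for $j=1,2$.

**Proposition 2.2** *Let $f\in\mathcal F_\Phi$, let $x$ be a smallest maximizer at $p\in\mathbb R^2$, and let $y\in T_\Phi$.*

(i) *If $y_j<x_j$ and $|y|<|x|$, then $\Delta_jf(y)>p_j$.*

(ii) *If $y\ge x$, then $y$ is saturated.*

(iii) *$d_f(p)$ is the minimum of $|y|$ over all saturated $y$.*

(iv) *$\pi_f(p)=\int_0^\infty d_f(p+t\mathbf 1)\,dt$.*

*Proof* In (i), the point $x-\chi_j$ is not a maximizer, so Proposition 2.1 gives $\Delta_jf(y)\ge\Delta_jf(x-\chi_j)>p_j$. A maximizer is saturated, so (ii) also follows from Proposition 2.1. If $|y|<|x|$, then $y_j<x_j$ for some $j$, and $y$ is not saturated by (i). This proves (iii). For (iv), the piecewise linear function $t\mapsto\pi_f(p+t\mathbf 1)$ has right derivative $-d_f(p+t\mathbf 1)$ and vanishes for large $t$. □

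### 2.2 Bid lists and their properties

Bids with the same vector are merged by adding their weights, and bids of weight zero are discarded. We write $B+B'$ for the union of two lists, and $\lambda B$ for $B$ with all weights multiplied by $\lambda$. Positive lists are valid, and so are non-negative combinations of valid lists. A positive list $B$ with integer weights summing to $\Phi$ defines an assignment valuation $g$ on $T_\Phi$ with $\pi_g=\pi_B$ [13, Sect. 4].

A bid $(b,\omega)$ is *accepted* at $p$ if $b\not\le p$. Let $d_B(p)$ be the total weight of the accepted bids. Considering one bid at a time, we get
$$\pi_B(p)=\int_0^\infty d_B(p+t\mathbf 1)\,dt.\tag{2.2}$$

We call a valid list $B$ a *$\gamma$-approximation* of $f$ if $\gamma\pi_f\le\pi_B\le\pi_f$ on $\mathbb R^2_+$. All our constructions have this property, whereas our impossibility results assume only (1.1).

**Proposition 2.3** *A $\gamma$-approximation of $f$ secures $\gamma$ for $f$.*

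*Proof* For $p,q\in\mathbb R^2_+$ and $x\in D_B(p)$, the subgradient inequality gives
$$\pi_f(q)+q^\top x\ \ge\ \pi_B(q)+q^\top x\ \ge\ \pi_B(p)+p^\top x\ \ge\ \gamma\pi_f(p)+p^\top x.$$
Take the infimum over $q$. □

### 2.3 Exact representation

We need an explicit form of the known representation [2, 10]. Its bids are the vertices of the honeycomb of $f$ in the sense of [11]. For $0\le k\le s<\Phi$, put
$$e_{s,k}=(\Delta_1f(k,s-k),\ \Delta_2f(k,s-k)).$$
Let $B_f$ consist of the bids $(e_{s,k},1)$ for $0\le k\le s<\Phi$ and the bids $(e_{s,k}\vee e_{s,k+1},-1)$ for $0\le k<s<\Phi$. Here $\vee$ is the componentwise maximum.

**Proposition 2.4** *For $f\in\mathcal F_\Phi$ we have $d_{B_f}=d_f$ and $\pi_{B_f}=\pi_f$ on $\mathbb R^2$. In particular, $B_f$ is valid. It has at most $\Phi^2$ bids, of which at most $\Phi(\Phi-1)/2$ are negative.*

*Proof* Fix $p$ and $s$. As $k$ grows, the first coordinate of $e_{s,k}$ is nonincreasing and the second is nondecreasing. Hence $I=\{k\mid e_{s,k}\le p\}$ is an interval. The bid at $e_{s,k}\vee e_{s,k+1}$ is rejected exactly when $k,k+1\in I$. The accepted bids with index $s$ therefore have total weight $1$ if $I=\emptyset$, and $0$ otherwise. By Proposition 2.2, $I=\emptyset$ if and only if $s<d_f(p)$. Summing over $s$ gives $d_{B_f}=d_f$, and integration gives $\pi_{B_f}=\pi_f$. The counts follow from the definition. □

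## 3 Profit guarantees of bid lists and algorithm

This section derives Theorems 1.1 and 1.2 from three lemmas, which are proved in Sects. 4–6.

We begin with positive bids. For $f\in\mathcal F_\Phi$ and $0\le s<\Phi$, define
$$\begin{aligned}
b^0_s&=\bigl(\Delta_1f(s,0),\ \Delta_2f(0,s)\bigr),\\
b^1_s&=\bigl(\Delta_1f(\lfloor s/2\rfloor,\lceil s/2\rceil),\ 0\bigr),\\
b^2_s&=\bigl(0,\ \Delta_2f(\lceil s/2\rceil,\lfloor s/2\rfloor)\bigr).
\end{aligned}\tag{3.1}$$
We form three lists, each made of $\Phi$ bids of weight one:
$$B_0:\ b^0_0,b^0_1,b^0_2,\dots;\qquad B_1:\ b^1_0,b^2_1,b^1_2,b^2_3,\dots;\qquad B_2:\ b^2_0,b^1_1,b^2_2,b^1_3,\dots.$$
The list $B_0$ pairs the marginal values on the two axes. For $i=1,2$, the list $B_i$ records the marginal values along the path that adds the two goods alternately, starting with good $i$. For $0\le\beta\le1/2$, put
$$B(\beta)=(1-2\beta)B_0+\beta B_1+\beta B_2.$$

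**Theorem 3.1** (guarantee of positive bids) *For $f\in\mathcal F_\Phi$ and $0\le\beta\le1/2$, the list $B(\beta)$ is a $\bigl(\frac34-|\beta-\frac14|\bigr)$-approximation of $f$.*

The theorem rests on the following lemma. Its lower bounds compare numbers of units, and become bounds on profit after integration.

**Lemma 3.2** *Let $f\in\mathcal F_\Phi$, and let $x$ be a smallest maximizer at $p\in\mathbb R^2_+$.*

(i) *$\pi_{B_i}(p)\le\pi_f(p)$ for $i=0,1,2$.*

(ii) *$d_{B_0}(p)\ge\max(x_1,x_2)$ and $d_{B_1}(p)+d_{B_2}(p)\ge|x|+2\min(x_1,x_2)$.*

*Proof of Theorem 3.1* Lemma 3.2 (i) gives $\pi_{B(\beta)}\le\pi_f$ on $\mathbb R^2_+$. Put $u=\max(x_1,x_2)$ and $v=\min(x_1,x_2)$. By Lemma 3.2 (ii),
$$\begin{aligned}
d_{B(\beta)}(p)&\ge(1-2\beta)u+\beta(u+3v)\\
&=(1-\beta)(u-v)+(\tfrac12+\beta)\,2v\ \ge\ \min(1-\beta,\tfrac12+\beta)\,d_f(p).
\end{aligned}$$
The minimum equals $\frac34-|\beta-\frac14|$. Now integrate, using (2.2) and Proposition 2.2 (iv). □

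For a positive integer $m$, define
$$\gamma_m=\frac34-\min_{k\in\mathbb Z}\Bigl|\frac km-\frac14\Bigr|.$$
Thus $\gamma_1=\gamma_2=1/2$, $\gamma_3=2/3$ and $\gamma_4=3/4$. By Theorem 3.1 and Proposition 2.3, a positive list with weights in $\frac1m\mathbb Z$ can always secure $\gamma_m$. The next theorem shows that this is optimal for every $m$, and gives the lower bounds on the number of negative bids.

**Theorem 3.3** (impossibility) *Let $\Phi\ge2$.*

(i) *For every positive integer $m$ and every $\gamma\in(\gamma_m,1]$, there is an $f\in\mathcal F_\Phi$ for which no positive list with weights in $\frac1m\mathbb Z$ secures $\gamma$.*

(ii) *For every $\gamma\in(3/4,1]$, there is an $f\in\mathcal F_\Phi$ for which every valid list securing $\gamma$ has at least $\lfloor\log_2\Phi\rfloor$ negative bids.*

(iii) *There is an $f\in\mathcal F_\Phi$ for which every valid list securing $1$ has at least $\Phi(\Phi-1)/2$ negative bids.*

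For (i) and (ii) we use a valuation that alternates between two regimes as prices fall. In regime $2i$ the bidder wants $2^i$ units in total, and in regime $2i+1$ it wants $2^i$ units of each good. For a nonempty $S\subseteq\{1,2\}$, put
$$\rho_{2i}(S)=2^i,\qquad\rho_{2i+1}(S)=2^i|S|.$$
Given a list $B$, let $a_S(t)$ be the total weight of its bids with $b_j>t$ for some $j\in S$.

**Lemma 3.4** *Let $\Phi\ge2$, $k=\lfloor\log_2\Phi\rfloor$ and $0<\eta<1$. There are $f\in\mathcal F_\Phi$ and numbers $t_0>t_1>\dots>t_{2k-1}$ such that, for every $\gamma\in(0,1]$, every valid list securing $\gamma$ for $f$ satisfies*
$$(1-\eta)\gamma\,\rho_\ell(S)\ \le\ a_S(t_\ell)\ \le\ (1+\eta)\rho_\ell(S)\qquad(0\le\ell<2k,\ \emptyset\ne S\subseteq\{1,2\}).\tag{3.2}$$

*Proof of Theorem 3.3* By inclusion–exclusion,
$$J(t):=a_{\{1\}}(t)+a_{\{2\}}(t)-a_{\{1,2\}}(t)$$
is the total weight of the bids with $\min(b_1,b_2)>t$.

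(i) Choose $\eta$ so small that, for $\rho=1,2$, no multiple of $1/m$ lies in $[(1-\eta)\gamma\rho,\gamma\rho)$ or in $(\rho,(1+\eta)\rho]$. Take $f$ from Lemma 3.4, and suppose that a positive list with weights in $\frac1m\mathbb Z$ secures $\gamma$. For $\ell=0,1$, the bounds (3.2) then hold with $\eta=0$. Put
$$\beta=1-\min\bigl(a_{\{1\}}(t_0),a_{\{2\}}(t_0)\bigr)\in\tfrac1m\mathbb Z.$$
Then $\gamma\le1-\beta$. Since the list is positive,
$$1-2\beta\le J(t_0)\le J(t_1)\le2-2\gamma.$$
Hence $\gamma\le\min(1-\beta,\frac12+\beta)\le\gamma_m$, a contradiction.

(ii) Take $f$ from Lemma 3.4 with $7\eta<4\gamma-3$. For $0\le i<k$, the bounds (3.2) give
$$J(t_{2i})\ \ge\ 2^i(2\gamma-1-3\eta)\ >\ 2^i(2-2\gamma+4\eta)\ \ge\ J(t_{2i+1}).$$
So the bids with $\min(b_1,b_2)\in(t_{2i+1},t_{2i}]$ have negative total weight. These $k$ intervals are disjoint, and each accounts for a negative bid.

(iii) Let $f(x)=2\Phi|x|-x_1^2-x_1x_2-x_2^2$. Then $\Delta_jf(y)=2\Phi-1-|y|-y_j>0$, so $f\in\mathcal F_\Phi$ by Proposition 2.1. The vectors $e_{s,k}$ are distinct, and their coordinate sums $4\Phi-2-3s$ are congruent modulo $3$. Moreover, $e_{s,k}\vee e_{s,k+1}=e_{s,k}+\chi_2$. Hence no bids of $B_f$ are merged, and $B_f$ has $\Phi(\Phi-1)/2$ negative bids, all in the open positive quadrant.

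Suppose that $B$ secures $1$. By (1.1) and the definition of $\bar f$, every subgradient of $\pi_B$ at a point of the open quadrant is a subgradient of $\pi_f$ there. Thus $\pi_B-\pi_f$ is constant on the open quadrant. Taking right derivatives in direction $\mathbf 1$ gives $d_B=d_{B_f}$ there.

For $p\le q$, the total weight of the bids of $B$ in the rectangle $(p_1,q_1]\times(p_2,q_2]$ is
$$d_B(p_1,q_2)+d_B(q_1,p_2)-d_B(p)-d_B(q).$$
Applying this to small rectangles shows that $B$ and $B_f$ have the same bids in the open quadrant. □

We next show that the order $\log\Phi$ in Theorem 3.3 (ii) is attained for every fixed $\gamma<1$.

**Theorem 3.5** (guarantee with negative bids) *For every $f\in\mathcal F_\Phi$ and every integer $K>10$, there is a $(1-10/K)$-approximation of $f$ with at most $4^K(1+\log_2\Phi)$ bids and with weights in $\frac1K\mathbb Z$.*

We split the total demand into windows $[r,2^Kr]$ and treat each window on a grid of mesh $r$. We then average over $K$ placements of the windows, as in the shifting technique of Hochbaum and Maass [9].

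**Lemma 3.6** *Let $f\in\mathcal F_\Phi$, and let $K\ge3$ and $r\ge1$ be integers. There is a valid list $E_r$ with at most $4^K$ bids, empty if $5r>\Phi$, with the following property. For $p\in\mathbb R^2$, put $d=d_f(p)$ and $\lambda_r=\min(d,2^Kr)-\min(d,r)$. Then*
$$\max(0,\lambda_r-5r)\ \le\ d_{E_r}(p)\ \le\ \lambda_r.$$

*Proof of Theorem 3.5* For $0\le i<K$, let $f_i$ be the restriction of $f$ to $T_{\min(2^i,\Phi)}$. By Proposition 2.2 (iii), $d_{f_i}=\min(d_f,2^i)$. Consider the valid list
$$B=\frac1K\Bigl(\sum_{i=0}^{K-1}B_{f_i}+\sum_{i\ge0}E_{2^i}\Bigr).$$
The first sum has fewer than $4^K$ bids, and at most $\log_2\Phi$ terms of the second sum are nonempty. This gives the bound on the number of bids.

Fix $p$ and put $d=d_f(p)$. Telescoping within each residue class of $i$ modulo $K$ gives
$$\sum_{i=0}^{K-1}\min(d,2^i)+\sum_{i\ge0}\lambda_{2^i}=Kd.$$
Since $\lambda_r=0$ for $r\ge d$, Lemma 3.6 yields
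$$Kd\ \ge\ K\,d_B(p)\ \ge\ Kd-5\sum_{i\ge0:\,2^i<d}2^i\ \ge\ (K-10)d.$$
Integration shows that $B$ is a $(1-10/K)$-approximation. The lists $B_{f_i}$ and the lists $E_r$ constructed in Sect. 6 have integer weights, so the weights of $B$ lie in $\frac1K\mathbb Z$. □

*Proof of Theorems 1.1 and 1.2* Let $g_i$ be the assignment valuation of $B_i$. Lemma 3.2 (i) gives $g_i(x)\le\pi_f(q)+q^\top x$ for all $q\in\mathbb R^2_+$, so $g_i\le\bar f=f$ on $T_\Phi$. Theorem 3.1 with $\beta=1/4$ and Proposition 2.3 now give the first assertion of Theorem 1.1, and also Theorem 1.2 (i).

The last assertion of Theorem 1.1 and the lower bounds in Theorem 1.2 follow from Theorem 3.3. The upper bound in Theorem 1.2 (ii) follows from Theorem 3.5 with $K=\lceil10/(1-\gamma)\rceil$, and the one in (iii) follows from Proposition 2.4. □

The list $B(1/4)$ can be shortened at little cost. The following algorithm takes a value oracle for $f\in\mathcal F_\Phi$ and a parameter $\varepsilon\in[0,1]$.

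**Algorithm for Computing Positive Bids**

**Step 1:** [Choose breakpoints] Set $s_0=0$ and $s_{k+1}=\min(\Phi,\lfloor(1+\varepsilon)s_k\rfloor+1)$. Stop at the first index $M$ with $s_M=\Phi$.

**Step 2:** [Compute marginal values] For $k=1,\dots,M$, compute the vectors (3.1) with $s=s_k-1$.

**Step 3:** [Output bids] For $k=1,\dots,M$, with $s=s_k-1$ and $w=s_k-s_{k-1}$, output $(b^0_s,w/2)$, $(b^1_s,w/4)$ and $(b^2_s,w/4)$.

**Theorem 3.7** *Let $\Phi\ge2$ and $f\in\mathcal F_\Phi$. The algorithm outputs a positive $\frac{3}{4(1+\varepsilon)}$-approximation of $f$. The numbers of bids, oracle calls and arithmetic operations are $O(\Phi)$, and are $O(\varepsilon^{-1}\log\Phi)$ if $\varepsilon>0$.*

*Proof* The counts follow from $s_{k+1}\ge s_k+1$ and from $s_{k+1}>(1+\varepsilon)s_k$ for $k+1<M$.

By Proposition 2.1, each sequence $b^i_0,b^i_1,\dots,b^i_{\Phi-1}$ is nonincreasing. At a given price, exactly its first $n$ terms are accepted, for some $n$. The algorithm replaces every term by the last term of its block. The number of accepted terms then becomes the largest $s_k$ with $s_k\le n$, and $n\le(1+\varepsilon)s_k$ by Step 1. Hence the output $B$ satisfies $d_B\le d_{B(1/4)}\le(1+\varepsilon)d_B$. The claim follows from (2.2) and Theorem 3.1. □

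**Remark 3.8** The guarantee extends to gains from trade. Suppose that each bidder $i$ submits a list securing $\gamma$ for its valuation $f^i$, and that the seller has a cost function $C$ with $C(0)=0$. Consider a competitive equilibrium of the submitted lists with price $p\ge0$. The seller earns $\sigma=\max_z(p^\top z-C(z))\ge0$. By (1.1), the true gains from trade are at least $\gamma\sum_i\pi_{f^i}(p)+\sigma$. No allocation has gains above $\sum_i\pi_{f^i}(p)+\sigma$. In particular, if all bidders submit their lists $B(1/4)$, every such equilibrium realizes at least $3/4$ of the optimal gains from trade.

## 4 Proof of Lemma 3.2

(i) We first consider $B_0$. If $|x|\le s<\Phi$, then Proposition 2.1 gives $\Delta_jf(s\chi_j)\le\Delta_jf(x)\le p_j$ for $j=1,2$, so $b^0_s$ is rejected. Thus $d_{B_0}\le d_f$ at every price, and integration gives $\pi_{B_0}\le\pi_f$.

For $B_1$ and $B_2$ we use the argument behind the greedy algorithm for submodular functions [6, 7]. Let $y^0=0,y^1,\dots,y^\Phi$ be the alternating path of $B_i$, and write $y^{s+1}=y^s+\chi_{j(s)}$. The bid with index $s$ has the vector $\Delta_{j(s)}f(y^s)\,\chi_{j(s)}$. Put
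$$A=\{s\mid\Delta_{j(s)}f(y^s)>p_{j(s)}\},\qquad z^s=\sum_{t\in A,\ t<s}\chi_{j(t)}\quad(0\le s\le\Phi).$$
Then $z^s\le y^s$. Using $p\ge0$ and Proposition 2.1, we obtain
$$\begin{aligned}
\pi_{B_i}(p)&=\sum_{s\in A}\bigl(\Delta_{j(s)}f(y^s)-p_{j(s)}\bigr)\\
&\le\sum_{s\in A}\bigl(\Delta_{j(s)}f(z^s)-p_{j(s)}\bigr)=f(z^\Phi)-p^\top z^\Phi\le\pi_f(p).
\end{aligned}$$

(ii) If $s<x_j$ for some $j$, then Proposition 2.2 (i) with $y=s\chi_j$ shows that $b^0_s$ is accepted. This proves the first inequality.

For $j=1,2$, the $j$th coordinate of $b^j_s$ is $\Delta_jf(y)$, where $y_j=\lfloor s/2\rfloor$ and $|y|=s$. By Proposition 2.2 (i), this bid is accepted whenever $s<\min(2x_j,|x|)$. Together, $B_1$ and $B_2$ contain one such bid for each pair $(j,s)$. Hence
$$d_{B_1}(p)+d_{B_2}(p)\ \ge\ \min(2x_1,|x|)+\min(2x_2,|x|)\ =\ |x|+2\min(x_1,x_2).\qquad\square$$

## 5 Proof of Lemma 3.4

For $0\le i<k$, define
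$$c_{2i}(x)=(|x|-2^i)^+,\qquad c_{2i+1}(x)=(x_1-2^i)^++(x_2-2^i)^+.$$
Let $Z_\ell=\{x\in\mathbb Z^2_+\mid c_\ell(x)=0\}$. These sets are alternately triangles and squares. Since $2^k\le\Phi$, we have
$$Z_0\subseteq Z_1\subseteq\dots\subseteq Z_{2k-1}\subseteq T_\Phi.$$
The largest value of $|x|$ over the vectors $x\in Z_\ell$ supported in $S$ is $\rho_\ell(S)$.

Put $L=2/\eta>2$ and $W=2L^{4k}$, and define
$$c(x)=\sum_{\ell=0}^{2k-1}L^{2\ell+2}c_\ell(x),\qquad f(x)=W|x|-c(x).$$
The function $f$ is a sum of concave functions of $x_1$, of $x_2$ and of $|x|$, so it is M♮-concave by Proposition 2.1. It is nondecreasing because $\Delta_jc\le\sum_\ell L^{2\ell+2}\le W$. Thus $f\in\mathcal F_\Phi$. We set
$$\tau_\ell=L^{2\ell+1},\qquad t_\ell=W-\tau_\ell.$$

Let $B$ be a valid list that secures $\gamma$ for $f$, and fix a nonempty $S\subseteq\{1,2\}$. Choose $P$ larger than $W$ and than all coordinates of bids in $B$. For $0\le\tau\le W$, let $p(\tau)\in\mathbb R^2_+$ have coordinates $W-\tau$ on $S$ and $P$ outside $S$. Since $c$ is nondecreasing,
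$$U(\tau):=\pi_f(p(\tau))=\max\{\tau|x|-c(x)\mid x\in T_\Phi\text{ supported in }S\}.$$
In particular, $U\ge0$ and $U(0)=0$.

**Claim 1** *For $0\le\ell<2k$, we have $U(\tau_\ell)\ge(1-\eta)\tau_\ell\,\rho_\ell(S)$ and $U(L\tau_\ell)\le L\tau_\ell\,\rho_\ell(S)$.*

*Proof of Claim 1* Take $x\in Z_\ell$ supported in $S$ with $|x|=\rho_\ell(S)$. Then $c_{\ell'}(x)=0$ for $\ell'\ge\ell$, and $c_{\ell'}(x)\le|x|$ for $\ell'<\ell$. Hence $c(x)\le2L^{2\ell}|x|=\eta\tau_\ell|x|$, which gives the first inequality.

The coefficient of $c_\ell$ in $c$ is $L\tau_\ell$. So every $x$ supported in $S$ satisfies
$$L\tau_\ell|x|-c(x)\ \le\ L\tau_\ell\,(|x|-c_\ell(x))\ \le\ L\tau_\ell\,\rho_\ell(S),$$
which gives the second inequality. □

By the choice of $P$,
$$\pi_B(p(\tau))=\sum_{(b,\omega)\in B}\omega\,\bigl(\max_{j\in S}b_j-W+\tau\bigr)^+.$$
The left derivative of this function at $\tau_\ell$ is $a:=a_S(t_\ell)$. A directional derivative of the finite convex function $\pi_B$ is attained by a subgradient. Hence some $x\in D_B(p(\tau_\ell))$ satisfies $\sum_{j\in S}x_j=a$.

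We apply (1.1) to this $x$, and take $q=p(\sigma)$ in the definition of $\bar f$. This gives
$$\gamma\,U(\tau_\ell)\ \le\ U(\sigma)+(\tau_\ell-\sigma)\,a\qquad(0\le\sigma\le W).$$
For $\sigma=0$, Claim 1 yields $a\ge(1-\eta)\gamma\,\rho_\ell(S)$. For $\sigma=L\tau_\ell\le W$, it yields
$$a\ \le\ \frac{L}{L-1}\,\rho_\ell(S)\ \le\ (1+\eta)\rho_\ell(S).$$
This proves (3.2). □

## 6 Proof of Lemma 3.6

If $5r>\Phi$, then $\lambda_r\le\Phi<5r$, and the empty list has the required property. Assume that $5r\le\Phi$, and put
$$R=\min(2^Kr,\Phi),\qquad n=\lfloor R/r\rfloor-4.$$
Then $1\le n\le2^K-4$. Define $h:T_n\to\mathbb R$ by
$$h(y)=\frac1r\bigl(f(ry+2r\mathbf 1)-f(2r\mathbf 1)\bigr).$$
This is well defined because $r(n+4)\le\Phi$. For $|y|<n$ we have
$$\Delta_jh(y)=\frac1r\sum_{t=0}^{r-1}\Delta_jf(ry+2r\mathbf 1+t\chi_j),\tag{6.1}$$
and every point on the right has coordinate sum less than $\Phi$. Applying Proposition 2.1 to (6.1) term by term shows that $h\in\mathcal F_n$.

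Let $E_r=rB_h$. By Proposition 2.4, this list is valid, has at most $n^2\le4^K$ bids, and satisfies $d_{E_r}=r\,d_h$. Its weights are integers. The two claims below give the required bounds.

**Claim 1** *$r\,d_h(p)\le\lambda_r$.*

*Proof of Claim 1* Let $x$ be a smallest maximizer for $f$ at $p$, and put $y_j=(\lceil x_j/r\rceil-2)^+$ for $j=1,2$. Then $ry+2r\mathbf 1\ge x$, and
$$r|y|\le(x_1-r)^++(x_2-r)^+\le(d-r)^+.$$
If $|y|<n$, then every term in (6.1) is at most $p_j$ by Proposition 2.2 (ii). So $y$ is saturated for $h$, and $d_h(p)\le|y|$. The same inequality holds if $|y|\ge n$, because $d_h(p)\le n$. Therefore
$$r\,d_h(p)\ \le\ \min(r|y|,rn)\ \le\ \min\bigl((d-r)^+,(2^K-1)r\bigr)\ =\ \lambda_r.\qquad\square$$

**Claim 2** *$r\,d_h(p)\ge\min(d,R)-6r$.*

*Proof of Claim 2* Let $y$ be a smallest maximizer for $h$ at $p$. If $|y|=n$, then $r|y|>R-5r$, and we are done.

Otherwise $\Delta_jh(y)\le p_j$ for $j=1,2$. Put $z=ry+3r\mathbf 1$. This point dominates all the points in (6.1). If $|z|<\Phi$, then Proposition 2.1 gives $\Delta_jf(z)\le\Delta_jh(y)\le p_j$ for $j=1,2$. So $z$ is saturated for $f$, and $d\le|z|$. If $|z|\ge\Phi$, then $d\le|z|$ holds trivially. Since $|z|=r\,d_h(p)+6r$, the claim follows. □

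If $d\le r$, then $\lambda_r=0$, and the lower bound of the lemma reduces to $d_h(p)\ge0$. If $d>r$, then $\lambda_r=\min(d,R)-r$ because $d\le\Phi$, and Claim 2 gives $d_{E_r}(p)\ge\lambda_r-5r$. Together with Claim 1 and $d_h\ge0$, this proves Lemma 3.6. □
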